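# THE PRICE OF SHORT CYCLES IN METRIC PARTITIONING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the exact cycle partitioning problem of Goemans and Williamson, the points of a metric space must be covered at minimum cost by disjoint cycles of exactly $k$ points. We ask whether this problem is harder to approximate than the traveling salesman problem, and show that it is, unless P = NP. For every $\epsilon>0$ and every sufficiently large fixed $k$, it is NP-hard to come within a factor of $1+\ln 2-\epsilon$ of optimal, where $1+\ln 2\approx 1.693$. This holds in shortest-path metrics of unweighted graphs of bounded degree. It holds even if the algorithm may use cycles of any size between $k$ and an arbitrary fixed bound.

In this relaxed form the constant is best possible. For fixed $k\ge3$ and any metric, we find in polynomial time a partition into cycles of between $k$ and $k^2$ points that costs at most $1+\ln 2$ times the optimal exact partition. For exact sizes a gap remains, and we prove a performance guarantee of $\frac{10}{3}(1-\frac1k)$.

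**Key words.** approximation algorithms, hardness of approximation, cycle partitions, vehicle routing

**AMS subject classifications.** 68Q17, 68W25, 90C27

## 1. Introduction.

Let $c$ be a metric on a set $V$ of $n$ vertices, and let $k\ge 3$ divide $n$. For $Q\subseteq V$, let $\tau(Q)$ be the length of a shortest closed tour through $Q$. (A single vertex costs 0, and a pair costs twice its distance.) For a partition $\mathcal P$ of $V$, write $\tau(\mathcal P)=\sum_{Q\in\mathcal P}\tau(Q)$. The *exact cycle partitioning problem* is

$$Z_k^*=\min\{\tau(\mathcal P):\ |Q|=k\text{ for all }Q\in\mathcal P\}.$$

By a *graph metric* we mean the shortest-path metric of a connected graph with unit edge lengths.

Goemans and Williamson [8] gave a performance guarantee of $4(1-\frac1k)(1-\frac1n)$ for this problem. They first cover $V$ with cycles whose sizes are multiples of $k$. They then cut these cycles into paths and close each path. Each of the two stages loses a factor of about 2. The first stage resembles the traveling salesman problem (TSP), where the best explicit hardness bounds are near 1.01 (see [14]). The second stage has no counterpart in the TSP, and one may wonder whether its loss is only an artifact of the method. We show that a large loss is unavoidable. Throughout the paper,

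$$\rho=1+\ln 2 .$$

**THEOREM 1.1.** *For every $\epsilon\in(0,\frac12)$ there are integers $k_0$ and $\Delta$ with the following property. Fix any integers $U\ge k\ge k_0$. Given a connected graph $G$ of maximum degree at most $\Delta$, with its graph metric, it is NP-hard to distinguish between these two cases:*

*(i) $V$ can be partitioned into cycles of $G$ of length $k$, so that $Z_k^*=n$;*

*(ii) every partition $\mathcal P$ of $V$ into parts of size at most $U$ satisfies $\tau(\mathcal P)+2|\mathcal P|\ge(\rho-\epsilon)n$.*

If all parts have at least $k$ vertices, then $2|\mathcal P|\le 2n/k$. Hence for any constant below $\rho$ and all large $k$, it is NP-hard to approximate $Z_k^*$ within that constant. By comparison, the TSP has a $\frac32$-approximation algorithm [3, 18].

The bound $U$ in Theorem 1.1 is arbitrary, and for a statement of this kind $\rho$ cannot be increased unless P = NP.

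**THEOREM 1.2.** *For every $k\ge3$, a deterministic $n^{O(k)}$-time algorithm finds, in any metric, a partition $\mathcal P$ into parts of size between $k$ and $k^2$ with $\tau(\mathcal P)\le\rho Z_k^*$. In a graph metric, for any integer $C\ge3$, it can instead find parts of size between $k$ and $Ck$ with $\tau(\mathcal P)\le(\rho+\frac{2}{C-2})Z_k^*$.*

So suppose that an algorithm may use sizes between $k$ and $k^2$ and is compared with the best exact partition. If P ≠ NP, its best possible guarantee tends to exactly $1+\ln2$ as the constant $k$ grows.

We do not determine the best guarantee for exact sizes. In Section 4 we lower the upper bound to $\frac{10}{3}(1-\frac1k)$. The same argument gives a $\frac53$-approximation algorithm when all multiples of $k$ are allowed as sizes. Since $\frac53<\rho$, the upper limit on the sizes makes the problem strictly harder to approximate.

The closest earlier lower bounds that we know are due to Manthey. He proved APX-hardness for cycle covers whose lengths are restricted to a set $L$ [15]. He also showed that for certain undecidable sets $L$ no algorithm achieves $2-\epsilon$ [16], but that argument does not apply to finite sets. On the algorithmic side, Immorlica, Mahdian and Mirrokni [13] obtained the ratio $1+\ln2$ with a greedy algorithm for *lane covering*, where given arcs must be covered by short cycles. There a single arc may be served by a cycle of its own, so no lower limit on sizes has to be met.

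Our reduction combines three known ideas: Feige's partition systems [6], the trade-off between opening and penalty costs of Guha and Khuller [9], and random lifts of graphs [1]. Random constructions have been used to obtain hard instances of large girth by Feder and Vardi [5] and by Guruswami and Lee [10]. We use them to build a graph in which almost every short cycle represents a set of a covering instance. A short tour then pays 1 for each vertex of a set that it buys, and 2 for every other vertex.

Section 2 gives the reduction and Section 3 the algorithm. Section 4 contains consequences for other routing problems and the bound for exact sizes. Section 5 lists open questions.

## 2. The Reduction.

### 2.1. Description.

An instance of *label cover* consists of a simple bipartite graph with sides $A$ and $B$, label sets $\Sigma_A$ and $\Sigma_B$, and a map $\pi_{ab}:\Sigma_A\to\Sigma_B$ for each edge $ab$. A labeling $\lambda$ *satisfies* $ab$ if $\pi_{ab}(\lambda(a))=\lambda(b)$. We use the following consequence of the PCP theorem [2] and parallel repetition [17], in the regular form given by Feige [6].

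**THEOREM 2.1.** *For every $\delta>0$ there are integers $\alpha$ and $\beta\ge1/\delta$ and finite sets $\Sigma_A,\Sigma_B$ for which the following is NP-hard. Given an instance in which every vertex of $A$ has degree $\alpha$ and every vertex of $B$ has degree $\beta$, decide whether some labeling satisfies all edges (a yes-instance), or none satisfies more than a fraction $\delta$ of them (a no-instance).*

Let $\eta=\epsilon/6$, and write $[d]=\{1,\dots,d\}$. Choose $d\ge2$ such that

$$(1-1/d)^{dt}\ge e^{-t}-\eta/6\qquad\text{for all }t\in[0,2].\tag{1}$$

Set $h=\lceil 12d/\eta\rceil$ and $\delta=\eta/(6d^2h^2)$, and take an instance from Theorem 2.1. Note that $\beta\ge d$. We construct $G$ in three steps.

*The set system.* The *elements* are the tuples $(b,a_1,\dots,a_d,p)$, where $b\in B$, the $a_i$ are distinct neighbors of $b$, and $p$ is a function from $\Sigma_B$ to $[d]$. Let $\Omega$ be the set of elements and let $m=|\Omega|$. For $a\in A$ and $\sigma\in\Sigma_A$, define

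$$S(a,\sigma)=\{(b,a_1,\dots,a_d,p):\ a=a_i\text{ and }p(\pi_{ab}(\sigma))=i\text{ for some }i\}.$$

Sets with different indices are regarded as different. Every set has size

$$s=\alpha(\beta-1)(\beta-2)\cdots(\beta-d+1)\,d^{|\Sigma_B|},$$

and $m=|A|s$. Every element lies in at most $D=d|\Sigma_A|$ sets. The numbers $s$ and $D$ depend only on $\epsilon$. We put

$$k_0=s\lceil 8D^2/\eta^2\rceil,\qquad \Delta=2D+2 .$$

*Enlarging the sets.* Write $k=sR+r$ with $0\le r<s$, so that $R\ge 8D^2/\eta^2$. The set of *points* is the disjoint union

$$P=(\Omega\times[R])\cup(A\times[r]).$$

For $S=S(a,\sigma)$, let $S^+=(S\times[R])\cup(\{a\}\times[r])$. Then $|S^+|=k$ and $|P|=|A|k$. Each point lies in at most $D\le k$ of the sets $S^+$.

*The graph.* Let $N\ge 8U$ be a constant to be fixed in Section 2.3. The vertex set is $V=P\times[N]$. Since $r/k<1/R\le\eta$,

$$(1-\eta)\,n\le mRN\le n.\tag{2}$$

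For every set $S$ and every point $z\in S^+$, choose a permutation $\varphi_{z,S}$ of $[N]$. For each $S$ and each $y\in[N]$, join the $k$ vertices

$$\{(z,x):\ z\in S^+,\ \varphi_{z,S}(x)=y\}$$

by a cycle, in any order. We call this cycle the *ring* $(S,y)$. Every ring gets its own edges. Parallel edges may arise, but they do not affect the metric.

Finally, pick one vertex in each connected component and join these vertices by a path. The edges of this path lie on no cycle. The resulting graph $G$ is connected and has maximum degree at most $\Delta$.

We need two properties of the permutations. First, call an element $u\in\Omega$ *balanced* if, for every choice of subsets $M_S\subseteq[N]$, one for each $S\ni u$,

$$\big|\{(j,x)\in[R]\times[N]:\ \varphi_{(u,j),S}(x)\in M_S\text{ for all }S\ni u\}\big|\ \ge\ RN\Big(\prod_{S\ni u}\frac{|M_S|}{N}-\eta\Big).\tag{3}$$

Let $Y$ be the number of elements that are not balanced.

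Second, let $I$ be the simple bipartite graph that joins each vertex of $G$ to the rings containing it. Let $\Gamma$ be the number of cycles of $I$ of length at most $4U$.

With $K=2U\Delta^{2U+1}$, we require that

$$2RN\,Y+K\,\Gamma\le\eta n.\tag{4}$$

Section 2.3 shows how to find such permutations in deterministic polynomial time.

### 2.2. Analysis.

**LEMMA 2.2.** *For a yes-instance, $V$ can be partitioned into rings.*

*Proof.* Let $\lambda$ satisfy all edges. The element $(b,a_1,\dots,a_d,p)$ lies in $S(a_i,\lambda(a_i))$ exactly when $i=p(\lambda(b))$. Thus the sets $S(a,\lambda(a))$, $a\in A$, partition $\Omega$, and their enlargements partition $P$. For every $S$, the $N$ rings $(S,y)$ partition $S^+\times[N]$. ☐

For no-instances we consider a covering problem with penalties, in which a set costs its size and an uncovered element costs 2. We bound its value first for the set system and then for the rings. We then show that short tours can do essentially no better.

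**LEMMA 2.3.** *For a no-instance, let $\mathcal F$ be any family of the sets $S(a,\sigma)$, and suppose it leaves $w$ elements uncovered. Then $s|\mathcal F|+2w\ge(\rho-\eta)m$.*

*Proof.* Let $L(a)=\{\sigma:S(a,\sigma)\in\mathcal F\}$, and let $t$ be the average of $|L(a)|$ over $A$. Then $s|\mathcal F|=tm$, so we may assume $t\le2$.

Choose a tuple $(b,a_1,\dots,a_d)$ uniformly at random. By regularity each $a_i$ is uniform in $A$. Put $L_i=\pi_{a_ib}(L(a_i))$, and call the tuple *clean* if $L_1,\dots,L_d$ are pairwise disjoint.

Let $q$ be the probability that $L_1\cap L_2\ne\emptyset$ and $|L(a_1)|,|L(a_2)|\le h$. To bound $q$, consider the following random labeling. Each $a$ takes a random label from $L(a)$. Each $b$ picks a random neighbor $a'$ and takes the image under $\pi_{a'b}$ of a random label from $L(a')$. When a list is empty, an arbitrary label is used.

For a random edge $ab$, we have $a'\ne a$ with probability at least $\frac12$. Given this, $(b,a,a')$ is distributed as $(b,a_1,a_2)$. The labeling therefore satisfies an expected fraction of at least $q/(2h^2)$ of the edges, and so $q\le2h^2\delta$.

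By Markov's inequality, some $|L(a_i)|$ exceeds $h$ with probability at most $2d/h$. A union bound over pairs of positions now gives

$$\Pr[\text{not clean}]\le \frac{2d}{h}+d^2h^2\delta\le\frac\eta3 .$$

The element $(b,a_1,\dots,a_d,p)$ is uncovered exactly when, for each $i$, the function $p$ avoids the value $i$ on $L_i$. For a clean tuple and a random $p$, this has probability

$$(1-1/d)^{\sum_i|L_i|}\ge(1-1/d)^{\sum_i|L(a_i)|}.$$

By Jensen's inequality and (1),

$$\frac wm\ \ge\ \mathrm E\Big[(1-1/d)^{\sum_i|L(a_i)|}\Big]-\frac\eta3\ \ge\ (1-1/d)^{dt}-\frac\eta3\ \ge\ e^{-t}-\frac\eta2 .$$

Hence $s|\mathcal F|+2w\ge(t+2e^{-t}-\eta)m$. The minimum of $t+2e^{-t}$ is $\rho$, attained at $t=\ln2$. ☐

For a family $\mathcal C$ of rings, let $\mathrm{miss}(\mathcal C)$ be the number of vertices of $G$ that lie on no ring of $\mathcal C$.

**LEMMA 2.4.** *For a no-instance, every family $\mathcal C$ of rings satisfies*

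$$k|\mathcal C|+2\,\mathrm{miss}(\mathcal C)\ge(\rho-5\eta)n-2RN\,Y .$$

*Proof.* Let $M_S=\{y:(S,y)\notin\mathcal C\}$ and $\mu_S=|M_S|/N$. Form a random family $\mathcal F$ by including each $S$ independently with probability $1-\mu_S$. Taking expectations in Lemma 2.3 gives

$$s\sum_S(1-\mu_S)+2\sum_{u\in\Omega}\prod_{S\ni u}\mu_S\ \ge\ (\rho-\eta)m.\tag{5}$$

We have $k|\mathcal C|\ge RN\,s\sum_S(1-\mu_S)$. The vertex $((u,j),x)$ is missed exactly when $\varphi_{(u,j),S}(x)\in M_S$ for all $S\ni u$. Applying (3) to the balanced elements yields

$$\mathrm{miss}(\mathcal C)\ \ge\ RN\sum_{u\in\Omega}\Big(\prod_{S\ni u}\mu_S-\eta\Big)-RN\,Y .$$

Together with (5), this gives

$$k|\mathcal C|+2\,\mathrm{miss}(\mathcal C)\ge(\rho-3\eta)\,mRN-2RN\,Y.$$

The lemma follows from (2), since $(\rho-3\eta)(1-\eta)\ge\rho-5\eta$. ☐

**LEMMA 2.5.** *For every partition $\mathcal P$ of $V$ into parts of size at most $U$, there is a family $\mathcal C$ of rings such that*

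$$\tau(\mathcal P)+2|\mathcal P|\ \ge\ k|\mathcal C|+2\,\mathrm{miss}(\mathcal C)-K\Gamma .$$

*Proof.* Form a set $X\subseteq V$ by taking one vertex of $G$ from each cycle of $I$ of length at most $4U$. Then $|X|\le\Gamma$.

We claim that a cycle of $G$ that has length at most $2U$ and avoids $X$ is a ring. Each edge of such a cycle belongs to exactly one ring. If all of them belong to the same ring, the claim holds. Otherwise let $v_1,\dots,v_\ell$, with $2\le\ell\le2U$, be the vertices at which the cycle changes rings. Let $B_i$ be the ring that it follows from $v_i$ to $v_{i+1}$. The closed walk $v_1,B_1,v_2,\dots,B_\ell,v_1$ in $I$ never immediately retraces an edge. It therefore contains a cycle of $I$ of length at most $4U$. Hence some $v_i$ lies in $X$, a contradiction.

Call a part *exceptional* if it has a vertex within distance $2U$ of $X$. There are at most $\Delta^{2U+1}\Gamma$ such vertices, so the exceptional parts contain at most $K\Gamma/2$ vertices in total. For every other part $Q$ we shall find a family $\mathcal C_Q$ of rings such that

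$$\tau(Q)+2\ \ge\ k|\mathcal C_Q|+2\,|\{v\in Q:\ v\text{ is on no ring of }\mathcal C_Q\}|.\tag{6}$$

If $\tau(Q)\ge2|Q|$, take $\mathcal C_Q=\emptyset$. Otherwise, expand an optimal tour of $Q$ into a closed walk $W$ in $G$. Its length is $\tau(Q)<2U$, so it avoids $X$.

The edges that $W$ traverses an odd number of times form a subgraph with all degrees even. This subgraph splits into edge-disjoint cycles, and by the claim each of them is a ring. Let $\mathcal C_Q$ consist of these rings. They contribute at least $k|\mathcal C_Q|$ to the length of $W$.

Every other edge of $W$ is traversed at least twice. Suppose that $w$ vertices of $W$ lie on no ring of $\mathcal C_Q$. After all vertices on these rings are identified, the other edges of $W$ form a connected graph with at least $w$ nodes. So there are at least $w-1$ of them, and (6) follows.

Now let $\mathcal C=\bigcup_Q\mathcal C_Q$ and sum (6) over the parts that are not exceptional. A vertex missed by $\mathcal C$ either is counted on the right-hand side or lies in an exceptional part. This proves the lemma. ☐

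*Proof of Theorem 1.1.* Choose permutations satisfying (4), using Lemma 2.6 below. A yes-instance gives case (i) by Lemma 2.2. For a no-instance, Lemmas 2.4 and 2.5 give

$$\tau(\mathcal P)+2|\mathcal P|\ge(\rho-5\eta)n-2RN\,Y-K\Gamma\ge(\rho-6\eta)n=(\rho-\epsilon)n .\qquad☐$$

### 2.3. Implementing the Reduction.

**LEMMA 2.6.** *There is a constant $N=N(\epsilon,k,U)$ for which permutations satisfying (4) exist and can be found in deterministic polynomial time.*

*Proof.* First choose all permutations independently and uniformly at random.

Fix an element $u$ and subsets $M_S$. The left-hand side of (3) has expectation $RN\prod_{S\ni u}(|M_S|/N)$. It depends on at most $RD$ permutations, and exchanging two values of one permutation changes it by at most 2. Exposing the values one at a time therefore gives a martingale with at most $RDN$ steps and differences at most 2. By Azuma's inequality, (3) fails with probability at most

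$$\exp\Big(-\frac{(\eta RN)^2}{8RDN}\Big)=\exp\Big(-\frac{\eta^2RN}{8D}\Big)\le e^{-DN}.$$

There are at most $2^{DN}$ choices of the subsets, so $\mathrm E[Y]\le m(2/e)^{DN}$.

Next let $I_0$ be the incidence graph of the points and the sets $S^+$. Its degrees are at most $k$. A cycle of length $\ell\le4U$ in $I$ is specified by a closed walk in $I_0$ that starts at a point, together with a value in $[N]$ for each position of the walk. There are at most $|P|k^\ell N^\ell$ such specifications.

The $\ell$ distinct edges of a candidate cycle prescribe $\ell$ values of the permutations. Since $\ell\le N/2$, they are all present with probability at most $(2/N)^\ell$. Summing over $\ell$ and using $|P|=n/N$, we get $\mathrm E[\Gamma]\le(2k)^{4U+1}n/N$. By (2),

$$\mathrm E[2RN\,Y+K\Gamma]\le\Big(2(2/e)^{DN}+\frac{K(2k)^{4U+1}}{N}\Big)n ,$$

which is at most $\eta n$ for a sufficiently large constant $N$.

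The quantity $2RN\,Y+K\Gamma$ is a sum of $O(n)$ terms, one for each element and one for each candidate cycle. Each term depends on a constant number of permutations of a set of constant size. Its conditional expectations can thus be computed exactly by enumeration. We fix the permutations one at a time, each time without increasing the conditional expectation of the sum. The final choice satisfies (4). ☐

## 3. A Matching Algorithm.

### 3.1. Description.

The reduction suggests buying some cycles of size $k$ and attaching the remaining vertices by doubled edges. To do so in a general metric we need a bound on the cost of attaching. We take it from Kruskal's algorithm, following the treatment of lower capacitated forests in [12, 7]. The cycles are selected by the relative greedy rule of Zelikovsky [20]; see also [13].

For $\theta\ge0$, a *$\theta$-cluster* is a connected component of the graph formed by the edges of cost at most $\theta$. Given $X\subseteq V$, call a set *deficient* if it has fewer than $k$ vertices and is disjoint from $X$. Let $\nu_X(\theta)$ be the number of deficient $\theta$-clusters, and define

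$$\Phi(X)=\int_0^\infty \nu_X(\theta)\,d\theta,\qquad g_X(Q)=\Phi(X)-\Phi(X\cup Q).$$

Fewer than $2n$ sets ever occur as clusters, so $\Phi$ is easy to compute. The algorithm is shown in Figure 1.

> **Input:** A metric on $V$ and an integer $k\ge3$ dividing $|V|$
> **Output:** A partition $\mathcal P$ of $V$
>
> 1. Set $X\leftarrow\emptyset$ and $\mathcal Q\leftarrow\emptyset$.
> 2. While some $k$-set $Q$ has $\tau(Q)<2g_X(Q)$, choose such a set minimizing $\tau(Q)/g_X(Q)$, add it to $\mathcal Q$, and set $X\leftarrow X\cup Q$.
> 3. Run Kruskal's algorithm on $V$. Let $F$ be the set of edges that merge two components of which at least one is deficient.
> 4. Take optimal tours of the sets in $\mathcal Q$ and two copies of each edge of $F$. Split each component of this graph by Lemma 3.3.

FIG. 1. *The algorithm for Theorem 1.2.*

The sets in $\mathcal Q$ may overlap. Each iteration of step 2 enlarges $X$, so the running time is $n^{O(k)}$.

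### 3.2. Analysis.

**LEMMA 3.1.** *For the final set $X$, we have $\sum_{Q\in\mathcal Q}\tau(Q)+2\Phi(X)\le\rho Z_k^*$.*

*Proof.* Let $\mathcal P^*$ be an optimal exact partition, and orient its tours. A $\theta$-cluster with fewer than $k$ vertices is left by some arc of these tours, and that arc costs more than $\theta$. Different clusters give different arcs. Integrating over $\theta$ shows that $\Phi(\emptyset)\le Z_k^*$.

For any $X$, every deficient cluster meets some part of $\mathcal P^*$. Hence

$$\Phi(X)\le\sum_{Q\in\mathcal P^*}g_X(Q).\tag{7}$$

Consider an iteration that lowers $\Phi$ from $\phi_1$ to $\phi_2$. By (7), the ratio of the chosen set is at most $\min(2,Z_k^*/\phi_1)$. Its cost is therefore at most $\int_{\phi_2}^{\phi_1}\min(2,Z_k^*/\phi)\,d\phi$.

When the loop ends, every $Q\in\mathcal P^*$ has $\tau(Q)\ge2g_X(Q)$, and (7) gives $\Phi(X)\le Z_k^*/2$. Thus $2\Phi(X)$ equals the integral of the same function over $[0,\Phi(X)]$. The total is at most

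$$\int_0^{Z_k^*}\min(2,Z_k^*/\phi)\,d\phi=(1+\ln2)Z_k^*.\qquad☐$$

**LEMMA 3.2.** *The forest $F$ costs at most $\Phi(X)$, and no component of $(V,F)$ is deficient.*

*Proof.* A superset of a non-deficient set is non-deficient. So no step of Kruskal's algorithm increases the number of its deficient components, and each step that adds an edge to $F$ decreases it. Hence $F$ has at most $\nu_X(\theta)$ edges of cost greater than $\theta$. Integration gives the cost bound.

Two invariants hold during step 3. Each deficient Kruskal component is connected in $F$. Inside each other Kruskal component, all components of $F$ are non-deficient. Indeed, merging two deficient components produces a set that is connected in $F$. Merging a deficient component with a non-deficient one attaches it to a non-deficient component of $F$. Any other merge leaves $F$ unchanged. At the end the only Kruskal component is $V$, which is not deficient. ☐

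Call the tours of the sets in $\mathcal Q$ and the doubled edges of $F$ *loops*. Each loop has between 2 and $k$ vertices. By Lemmas 3.1 and 3.2, the loops cost at most $\rho Z_k^*$ in total. Every component of their union has at least $k$ vertices, since each vertex of $X$ lies on a loop with $k$ vertices.

**LEMMA 3.3.** *Suppose that a family of loops has a connected union with vertex set $W$, where $|W|\ge k$. In polynomial time, $W$ can be partitioned into parts of size between $k$ and $k^2$ whose tours together cost no more than the loops.*

*Proof.* Choose a root $v_0\in W$. Order the loops so that each one contains an *old* vertex, meaning $v_0$ or a vertex of an earlier loop. In each loop keep one old vertex, its *anchor*, and shortcut the other old vertices. Call the remaining vertices its *children*, and discard loops that have none. Each vertex other than $v_0$ is now a child of exactly one loop.

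For each vertex $v$ we maintain a set $B_v$ of fewer than $k$ vertices and a closed walk $H_v$ through $v$ that visits $B_v$. Initially $B_v=\{v\}$ and $H_v$ is trivial.

Process the loops in reverse order. When we reach a loop with anchor $a$, all loops anchored at its children have been processed. Move the sets $B_v$ of its children into $B_a$, and splice the loop and the children's walks into $H_a$. If now $|B_a|\ge k$, output $B_a$ as a part with the walk $H_a$, and reset $B_a$ to the empty set and $H_a$ to the trivial walk. Such a part has at most $k(k-1)$ vertices.

At the end only $B_{v_0}$ is unassigned. Since $|W|\ge k$, at least one part has been output. The output walks and $H_{v_0}$ use every remaining loop exactly once, and their union is connected. So $H_{v_0}$ shares a vertex with some output walk. Splice these two walks and add $B_{v_0}$ to the corresponding part, whose size stays below $k^2$. Finally, shortcut each walk to a tour of its part. ☐

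*Proof of Theorem 1.2.* The first statement follows by applying Lemma 3.3 to each component.

In a graph metric $\Phi(X)=|V-X|$, so every loop costs less than $2k$. We change the procedure of Lemma 3.3 as follows. Suppose that processing a loop would put more than $(C-1)k$ vertices into $B_a$. Delete one edge of the loop at its anchor, leaving a path that starts at $a$. Replace the loop by the doubled edges of this path, and process them from the far end. This adds less than $2k$ to the cost, and the parts that it outputs have at most $2k-2$ vertices.

After these doubled edges are processed, fewer than $k$ of the vertices involved remain unassigned. So more than $(C-2)k$ of them have been output. There are thus at most $n/((C-2)k)$ replacements. Their total cost is at most $2n/(C-2)\le 2Z_k^*/(C-2)$. Every part has at most $(C-1)k$ vertices before $B_{v_0}$ is added, and at most $Ck$ afterwards. ☐

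## 4. Applications and Extensions.

### 4.1. Other Routing Problems.

Theorem 1.1 shows that each of the following problems is NP-hard to approximate within any constant less than $1+\ln2$. In each case we take $\epsilon$ small and then $k$ large.

*Restricted cycle covers* [15, 16]. Here the sizes of the cycles must lie in a given set $L$. The bound holds for every finite $L$ whose smallest member is large enough in terms of the desired constant. Take $k=\min L$ and $U=\max L$.

*Capacitated cycle covering.* Each cycle serves a bounded demand and incurs an opening cost. Traub and Tröbst [19] give a $(2+\frac27)$-approximation algorithm. Take unit demands, capacity $U=k$ and opening cost 2. The objective is then $\tau(\mathcal P)+2|\mathcal P|$, whose minimum is at most $(1+\frac2k)n$ in case (i).

*Multi-depot capacitated vehicle routing.* Each tour serves at most $k$ customers and returns to the depot from which it started. Let the vertices of $G$ be the customers, and attach a separate depot to each of them by an edge of length 1. The cheapest tour that serves a set $Q$ costs $\tau(Q)+2$, so the objective is the same as in the previous problem.

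*Min-max cycle cover.* The vertices must be covered by a given number of cycles so that the longest is as short as possible. Allow $n/k$ cycles and take $U=2k$. In case (i), length $k$ suffices. In case (ii), suppose that all cycles have length less than $2k$. Then each has fewer than $2k$ vertices. Shortcutting them to a partition shows that the longest has length at least $(\rho-\epsilon)k-2$.

### 4.2. Exact Sizes and Multiples of $k$.

We finish by correcting the parities of the Goemans–Williamson forest instead of doubling it. The analysis adapts Hoogeveen's argument for Hamiltonian paths [11]. Here $k$ may be part of the input.

**THEOREM 4.1.** *In any metric, there is a $\frac53$-approximation algorithm for partitioning $V$ into cycles whose sizes are multiples of $k$. There are $\frac{10}{3}(1-\frac1k)$-approximation algorithms for partitioning $V$ into cycles, into paths, and into trees of exactly $k$ vertices.*

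*Proof.* In this proof $\delta(S)$ denotes the set of edges leaving $S$. Let $x$ minimize $\sum_e c_ex_e$ subject to $x\ge0$ and $x(\delta(S))\ge1$ whenever $k\nmid|S|$. Let $Z_{LP}^*$ be its cost. Every feasible partition into trees or paths costs at least $Z_{LP}^*$. Every feasible partition into cycles costs at least $2Z_{LP}^*$.

By [8, Theorem 2.4], we can find in polynomial time a forest $F$ of cost $c(F)\le2Z_{LP}^*$ whose components have sizes divisible by $k$. By deleting edges if necessary, we may assume that removing any edge of $F$ leaves two trees whose sizes are not divisible by $k$. Let $T$ be the set of vertices of odd degree in $F$, let $\chi^F$ be the incidence vector of $F$, and put $y=\frac13(2x+\chi^F)$.

Suppose that $|S\cap T|$ is odd, so that $|F\cap\delta(S)|$ is odd. If this number is at least 3, then $y(\delta(S))\ge1$. If it is 1, then $S$ consists of one side of an edge of $F$ together with whole components of $F$. In that case $k\nmid|S|$, and again $y(\delta(S))\ge1$.

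By the theorem of Edmonds and Johnson [4], a minimum-cost $T$-join $J$ costs no more than any nonnegative vector satisfying these inequalities, and it can be found in polynomial time. Therefore

$$c(F)+c(J)\le\tfrac43c(F)+\tfrac23Z_{LP}^*\le\tfrac{10}{3}Z_{LP}^* .$$

All degrees in $F+J$ are even, and its components have sizes divisible by $k$. Shortcutting gives the first statement.

For exact sizes we finish as in [8]. Delete every $k$th edge of each cycle, choosing the offset that removes the most cost. The remaining paths have $k$ vertices each and total cost at most $\frac{10}{3}(1-\frac1k)Z_{LP}^*$. Closing them at most doubles this cost, and the lower bound for cycles is twice as large. ☐

## 5. Concluding Remarks.

If P ≠ NP, the best guarantee for exact cycle partitioning with large $k$ lies between $1+\ln2-o(1)$ and $\frac{10}{3}$. By Theorem 1.2, a stronger lower bound for fixed $k$ must use instances that become much cheaper when cycles of up to $k^2$ vertices are allowed.

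We do not know whether the size bound $k^2$ in Theorem 1.2 can be replaced by $O(k)$ in general metrics, or whether the running time can be made polynomial in both $n$ and $k$. Finally, our reduction depends on the need for a tour to return to its starting point. It gives no comparable bound for exact tree or path partitioning.
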